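# Layered Embedded Paths with Monge Weights: Multi-resolution Quantization without the Bifurcation Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract–** An $r$-layered embedded path is a sequence of $r$ paths on the vertices $0,\dots,N$, each refining the previous one. Dumitrescu and Wu showed that a Monge condition on the weights lowers the cost of finding an optimal one from $O(rN^3)$ to $O(rN^2)$, provided that every link is expanded into at most two links. We ask what the Monge condition is worth when expansions are unrestricted. Given constant-time access to the weights, we solve the problem in $O(N^{3/2}\sqrt{\log N})$ time for two layers and in $O(N^{5/2}\sqrt{\log N})$ time for three, in linear space. In the worst case, every algorithm must read $\Omega(N^{3/2})$ weights for two layers and $\Omega(N^2)$ for three. Moreover, minimum-weight 5-clique on $m$ vertices reduces to three layers with $N=O(m^2)$, and minimum-weight triangle on $n$ vertices reduces to four layers with $N=O(n)$. The algorithms design optimal multi-resolution quantizers with convex codecells and a price per codecell, in particular under squared error. The lower bounds and reductions also hold for this design problem, for specially constructed monotone distortion measures accessed through codecell distortions.

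**Key words:** *Multi-resolution quantization, layered embedded path, Monge property, matrix search, query complexity, fine-grained reduction.*

## 1 Introduction

A progressive code describes a signal through a chain of ever finer partitions of its range. Consider a random variable with real values $x_1<\dots<x_N$ and probability mass function $p$, a reproduction alphabet $\mathcal B$ containing these values, and a distortion measure $d\ge 0$. The convex codecell $\{x_{a+1},\dots,x_b\}$ has distortion

$$D(a,b]=\min_{y\in\mathcal B}\sum_{i=a+1}^b d(x_i,y)p(x_i).$$

A partition into convex codecells is a path from $0$ to $N$ in the graph whose *links* are the pairs $(a,b)$ with $0\le a<b\le N$. The measure $d$ is *monotone* if $d(x,y)$ does not decrease as $y$ moves away from $x$ on either side. In that case $D$ has the following property [9, 19].

**Definition 1.** A weight function $\omega$ on the links is *Monge* if

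$$\omega(a,b)+\omega(a',b')\le\omega(a,b')+\omega(a',b)\qquad\text{for all }a<a'<b<b'. \tag{1}$$

Single partitions with Monge weights are well understood. A shortest path can be found in $O(N)$ time [10, 11, 17]. Shortest paths with a prescribed number of links were studied in [3], and can now be found in $O(N\log N)$ time [7]. For chains of partitions, Dumitrescu and Wu [9] introduced the following notion.

**Definition 2.** An *$r$-layered embedded path* is a sequence $(P_1,\dots,P_r)$ of paths from $0$ to $N$ such that $P_{k+1}$ visits every vertex of $P_k$. The part of $P_{k+1}$ between the ends of a link of $P_k$ is the *expansion* of that link. Given weight functions $\omega_1,\dots,\omega_r$, the weight of the sequence is $\sum_k\omega_k(P_k)$.

For arbitrary weights, the dynamic program of [8] finds an optimal embedded path in $O(rN^3)$ time; see also [15]. Similar recursions occur in Love's work on nested production schedules [13], and the related two-level lot-sizing problem has an $O(N^2\log N)$ time algorithm [14].

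The faster algorithm of [9] concerns the *bifurcate* problem, in which $P_1$ and every expansion have at most two links. It works because the optimal cost of expanding a link is again a Monge function. Without the bifurcation constraint this fails at the first step, and it is not clear whether (1) helps in any layer but the finest. We have not found this question in the literature. We show that the answer changes with the number of layers.

Section 2 states the problem and the results. Section 3 describes shortest paths in the finest layer, and Section 4 uses this description to handle two and three layers. Section 5 converts certain graph instances into quantizer design instances. Section 6 proves the lower bounds and reductions, all from one gadget.

## 2 Problem Formulation

**Problem 1.** Given Monge weight functions $\omega_1,\dots,\omega_r$, find an $r$-layered embedded path of minimum weight.

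Evaluating a weight, and adding or comparing two numbers, take constant time. The condition used in [9] also imposes (1) for $a'=b$, with $\omega(b,b)=0$. Under that condition the path through all vertices is trivially optimal. Adding a price for each link removes the triviality and preserves (1). This leads to the following special case.

**Problem 2.** Given a source, a monotone distortion measure, weights $W(k)\ge0$ and prices $\lambda_k\ge0$, find partitions $Q_1,\dots,Q_r$ into nonempty convex codecells, each refining the previous one, that minimize

$$\sum_{k=1}^r\big(W(k)D(Q_k)+\lambda_k|Q_k|\big).$$

Here $D(Q_k)$ is the total distortion of the codecells of $Q_k$, and $|Q_k|$ is their number. This is the Lagrangian form of design with limited codebook sizes, when a codecell may be split into any number of parts. It is Problem 1 with $\omega_k=W(k)D+\lambda_k$. For squared error with unrestricted reproduction values, $D(a,b]$ can be evaluated in constant time after $O(N)$ preprocessing [18].

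Let $\delta_k(a,b)$ be the least weight of an embedded path from $a$ to $b$ in the layers $k,\dots,r$. Put $\delta_k(a,a)=0$ and $\delta_{r+1}=0$. Then $\delta_k$ is the shortest path distance for the link weights

$$\omega_k(a,b)+\delta_{k+1}(a,b). \tag{2}$$

**Example.** The function $\omega_r(a,b)=(b-a-2)^2$ is Monge. The distance $\delta_r(a,b)$ is $0$ for even $b-a$ and $1$ for odd $b-a$. Hence $\delta_r(0,3)+\delta_r(1,4)=2>0=\delta_r(0,4)+\delta_r(1,3)$. Thus (2) need not be Monge, even for $k=r-1$.

The best bounds we can derive from earlier work are as follows. All values of $\delta_r$ can be found by $N$ linear-time computations, which solves the case $r=2$ in $O(N^2)$ time. Each further layer costs one all-pairs shortest paths (APSP) computation. Alman and Vassilevska Williams [4] recently obtained the APSP exponent $2.9995$ for polynomially bounded integer weights. Improvements and extensions have followed [6, 16], but all bounds known to us remain far above $5/2$.

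The table summarizes our contribution.

| Layers | From earlier work | Time obtained here | Limitation proved here |
|---|---|---|---|
| $2$ | $O(N^2)$ | $O(N^{3/2}\sqrt{\log N})$ | $\Omega(N^{3/2})$ weights must be read |
| $3$ | APSP time | $O(N^{5/2}\sqrt{\log N})$ | $\Omega(N^2)$ weights must be read; solves minimum-weight 5-clique on $\Theta(\sqrt N)$ vertices |
| fixed $r\ge4$ | APSP time | no improvement | solves minimum-weight triangle on $\Theta(N)$ vertices |

## 3 Shortest Paths in the Finest Layer

Write $w=\omega_r$ and $\delta=\delta_r$. The *density* of a matrix $M$ at $(a,b)$ is

$$M(a,b+1)+M(a+1,b)-M(a,b)-M(a+1,b+1).$$

A matrix is Monge if all its densities are nonnegative. Likewise, (1) is equivalent to nonnegative density at all $(a,b)$ with $a+1<b$. We use two known tools.

* **(T1)** The row or column minima of a $p\times q$ Monge matrix can be found in $O(p+q)$ time [1].
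* **(T2)** Let $f$ be defined on an interval of $n$ vertices, finite at the first vertex and possibly $+\infty$ elsewhere. Then $\min_{a\le x}\{f(a)+\delta(a,x)\}$ can be found for all $x$ in the interval in $O(n)$ time [10, 11]. The same holds with the direction reversed.

Both algorithms use linear space and also work with lexicographically ordered pairs. Replacing $f(a)$ by $(f(a),a)$ in (T2) yields the smallest minimizing $a$.

We also use the standard exchange argument for Monge paths [3]. Suppose two paths contain *nested* links $(x,y)$ and $(x',y')$, meaning $x\le x'<y'\le y$. Replace these links by $(x,y')$ and $(x',y)$, exchanging the tails of the paths. The total weight does not increase. If the paths were shortest paths with a common first or last vertex, the two new paths are therefore shortest too.

A *geodesic* is a shortest path for $w$ that has the fewest links among the shortest paths with its endpoints. Subpaths of geodesics are geodesics. Let $h(x)$ be the number of links of a geodesic from $0$ to $x$. Applying (T2) to the weights $(w,1)$ gives all values of $h$ in $O(N)$ time. Define

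$$V_u=\{x:|h(x)-u|\le1\}.$$

**Lemma 1.** The function $h$ is nondecreasing. If $a=z_q<\dots<z_0=b$ is a geodesic, then $z_i\in V_{h(b)-i}$ for all $i$. In particular, $|q-(h(b)-h(a))|\le1$, and the geodesic meets $V_u$ whenever $h(a)\le u\le h(b)$.

**Proof.** Suppose that $x<x'$ and $h(x)>h(x')$. Take geodesics from $0$ to $x$ and to $x'$, and number their vertices backwards as $y_0=x,y_1,\dots$ and $y'_0=x',y'_1,\dots$. There is a first index $i\le h(x')$ with $y'_i\le y_i$. The links $(y_i,y_{i-1})$ and $(y'_i,y'_{i-1})$ are nested. An exchange gives a shortest path from $0$ to $x$ with $h(x')$ links, a contradiction.

Next let $p=h(b)$, and let $0=y_p<\dots<y_0=b$ be a geodesic. Set $y_{-1}=N+1$, and $y_i=-1$ for $i>p$. We claim that

$$y_{i+1}<z_i<y_{i-1}\qquad(0\le i\le q).$$

This holds for $i=0$. Suppose it first fails at $i$, so that $y_i<z_{i-1}<y_{i-2}$.

If $z_i\ge y_{i-1}$, then $i\ge2$ and $y_{i-2}>0$. So $(y_{i-1},y_{i-2})$ is a link, and $(z_i,z_{i-1})$ is nested in it. An exchange gives a shortest path from $a$ to $b$ with $(q-i)+1+(i-2)=q-1$ links.

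If $z_i\le y_{i+1}$, then $(y_{i+1},y_i)$ is a link nested in $(z_i,z_{i-1})$. An exchange gives a shortest path from $0$ to $b$ with $(p-i-1)+1+(i-1)=p-1$ links.

Both cases are impossible, which proves the claim. Since $h$ is nondecreasing and $h(y_j)=p-j$ for $0\le j\le p$, we get $|h(z_i)-(p-i)|\le1$. Taking $i=q$ gives the bound on $q$. Finally, $a\in V_{h(a)}$, and for $h(a)<u\le p$ the vertex $z_{p-u}$ exists and lies in $V_u$. □

The predecessor of $x$ on a geodesic from $0$ is at most $x-1$, so $h(x)\le h(x-1)+1$. Hence the values of $h$ on any interval are consecutive integers.

## 4 Complexity Reduction for Two and Three Layers

**Proposition 1.** With constant-time access to the weights, Problem 1 can be solved in $O(N^{3/2}\sqrt{\log N})$ time for $r=2$ and in $O(N^{5/2}\sqrt{\log N})$ time for $r=3$. Both algorithms use $O(N)$ words of space.

Let $r=2$. The central task is the following *transfer problem*. An interval $I$ of $n$ vertices is split into nonempty left and right parts $A$ and $B$. Given real values $\pi(a)$ on $A$, compute

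$$g(b)=\min_{a\in A}\{\pi(a)+\omega_1(a,b)+\delta(a,b)\}\qquad(b\in B), \tag{3}$$

together with minimizers. Lemma 2 deals with geodesics that pass through a small set. Lemmas 3 and 4 deal with geodesics that have few links.

**Lemma 2.** For $S\subseteq I$, the values

$$\min\{\pi(a)+\omega_1(a,b)+\delta(a,s)+\delta(s,b): a\in A,\ s\in S,\ a\le s\le b\}$$

can be found for all $b\in B$ in $O(n|S|)$ time and $O(n)$ space.

**Proof.** Fix $s$, and compute the distances to and from $s$ by (T2). On the rows $a\le s$ and the columns $b\ge s$, the expression is $\omega_1(a,b)$ plus a function of $a$ plus a function of $b$. It is therefore Monge, and (T1) applies. □

Extend $w$ to pairs $x\ge y$ by $w(x,y)=H(x-y+1)^2$, where $H$ is a formal infinitely large number, implemented with lexicographic pairs. Every density involving a new entry has a positive coefficient of $H$. The extended matrix is thus Monge, and a vertex sequence has finite weight exactly when it is a path.

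The next lemma adapts the divide-and-conquer method for extremal polygons [2, 5]. An early stopping rule avoids paying for a whole path at every endpoint.

**Lemma 3.** Let $q\ge1$, and let $Y_0\subseteq B$, $Y_1,\dots,Y_{q-1}\subseteq I$ and $Y_q\subseteq A$ be nonempty sorted sets of total size $s$. For $z_i\in Y_i$ put

$$F(z)=\pi(z_q)+\omega_1(z_q,z_0)+\sum_{i=1}^q w(z_i,z_{i-1}).$$

The minimum of $F$ subject to $z_0=b$, and an optimal $z_q$, can be found for all $b\in Y_0$ in $O(s\log s)$ time and $O(s+q\log s)$ space.

**Proof.** Suppose first that $Y_i=\{y\}$ for some $i\ge1$. Repeated use of (T1) gives the cheapest sequence from each element of $Y_q$ to $y$, and from $y$ to each element of $Y_0$. One more use of (T1), as in Lemma 2, finishes the computation. We call this case *terminal*. It takes $O(s)$ time.

Otherwise let $b^*$ be a median of $Y_0$. With $z_0=b^*$ fixed, $q$ applications of (T1) find an optimal $z^*$ in $O(s)$ time. Every two-variable term of $F$ is Monge, so

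$$F(z\wedge z^*)+F(z\vee z^*)\le F(z)+F(z^*),$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. If $z$ is optimal for some $b<b^*$, then $z\vee z^*$ ends at $b^*$, and hence $z\wedge z^*$ is also optimal for $b$. For the elements $b<b^*$ we may therefore recurse on the sets $\{y\in Y_i:y\le z_i^*\}$, $i\ge1$. The elements $b>b^*$ are treated symmetrically.

Let $\Phi=|Y_0|+\sum_{i\ge1}(|Y_i|-1)$. The values of $\Phi$ in the two recursive calls add up to less than its value in their parent. A nonterminal call has size at most $2\Phi$, and a terminal call can be charged to its parent. Each of the $O(\log s)$ levels of recursion thus costs $O(s)$. A pending call stores only $O(q)$ indices. □

**Lemma 4.** If $h$ takes $k$ values on $I$, the transfer problem can be solved in $O(kn\log n)$ time and $O(n+k\log n)$ space.

**Proof.** For $x\in I$ and $\tau\in B$, let the *owner* $o(x,\tau)$ be the smallest $a\in A$ with $a\le x$ that minimizes

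$$\pi(a)+\omega_1(a,\tau)+\delta(a,x).$$

For fixed $\tau$, (T2) finds all owners in $O(n)$ time. The vertex $o(b,b)$ attains the minimum in (3). We need two properties.

(i) *The owner $o(x,\tau)$ is nondecreasing in $\tau$.* Indeed, for $a'<a$ the difference $\omega_1(a',\tau)-\omega_1(a,\tau)$ is nondecreasing in $\tau$. Once $a$ is strictly better than $a'$, it remains so.

(ii) *If $a=o(b,b)$ and $x$ lies on a geodesic from $a$ to $b$, then $o(x,b)=a$.* To see this, let $a'=o(x,b)$. Continuing from $x$ along the geodesic shows that $a'$ is at least as good as $a$ at $b$. Since $a$ is optimal at $b$, the two are tied at both $b$ and $x$. The tie-breaking rule gives $a\le a'$ and $a'\le a$.

For each value $u$ of $h$ on $B$, let $B_u=\{b\in B:h(b)=u\}$, with first and last elements $\tau_u^-$ and $\tau_u^+$. For each value $t$ of $h$ on $A$, define

$$X_{t,u}=\{x\in I: h(o(x,\tau_u^-))\le t\le h(o(x,\tau_u^+))\}.$$

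Fix $x$. By (i), the ranges of $t$ belonging to successive values of $u$ follow one another and overlap at most at their ends. Hence

$$\sum_{t,u}|X_{t,u}|\le2kn. \tag{4}$$

For every $t$, $u$ and every $q\ge1$ with $|q-(u-t)|\le1$, apply Lemma 3 to

$$Y_0=X_{t,u}\cap B_u,\qquad Y_i=X_{t,u}\cap V_{u-i}\ \ (0<i<q),\qquad Y_q=X_{t,u}\cap V_{u-q}\cap A,$$

unless one of these sets is empty. Return for each $b$ the least value obtained.

Every finite value comes from an actual path, so it is at least $g(b)$. Conversely, let $b\in B_u$, $a=o(b,b)$ and $t=h(a)$. By (i) and (ii), a geodesic from $a$ to $b$ lies in $X_{t,u}$. By Lemma 1, it is feasible in one of the calls. So the returned value is $g(b)$.

Computing the owners at all $\tau_u^\pm$ takes $O(kn)$ time. For fixed $u$, bucket the vertices by $h(o(x,\tau_u^-))$. The sorted sets $X_{t,u}$ can then be generated one at a time, for increasing $t$, by deletion and merging. By (4) this also takes $O(kn)$ time in total. Each call has size at most $3|X_{t,u}|$. Its sets are formed in one scan of $X_{t,u}$, which is abandoned at the first empty set. The bounds now follow from (4) and Lemma 3. □

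**Algorithm 1. Solution of the transfer problem.**

*Step 1.* Let $\theta=\sqrt{n\log_2 n}$ and $u^*=h(\max A)$. Call a value $u$ of $h$ on $I$ *narrow* if $|V_u\cap I|\le\theta$. Let $u^-$ be the largest narrow value not above $u^*$, and $u^+$ the smallest narrow value not below $u^*$. Use $-\infty$ or $+\infty$, respectively, if there is none.

*Step 2.* For each finite $u\in\{u^-,u^+\}$, apply Lemma 2 with $S=V_u\cap I$.

*Step 3.* Apply Lemma 4 to $A'=\{a\in A:h(a)>u^-\}$ and $B'=\{b\in B:h(b)<u^+\}$, if both are nonempty. Return the least value found for each $b$.

**Proof of Proposition 1.** No value found by Algorithm 1 is below $g(b)$. If $h(a)\le u^-$ or $h(b)\ge u^+$, Lemma 1 shows that a geodesic from $a$ to $b$ meets one of the sets in Step 2. All other pairs are covered by Step 3. Hence the algorithm is correct.

When Step 3 is executed, the values of $h$ on the interval $A'\cup B'$ lie strictly between $u^-$ and $u^+$, so none is narrow. Each vertex belongs to three sets $V_u$, so there are at most $3n/\theta$ such values. The running time is

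$$O\big(n\theta+n^2\log n/\theta\big)=O\big(n^{3/2}\sqrt{\log n}\big),$$

and the space is $O(n)$.

The values $\pi(b)=\delta_1(0,b)$ satisfy $\pi(0)=0$ and

$$\pi(b)=\min_{a<b}\{\pi(a)+\omega_1(a,b)+\delta(a,b)\}.$$

We compute them by the usual halving recursion. Process the left half, transfer its final values to the right half by Algorithm 1, and process the right half. Every pair $a<b$ is covered by one transfer, at a time when $\pi(a)$ is final. The time satisfies $T(n)=2T(n/2)+O(n^{3/2}\sqrt{\log n})$, which gives the stated bound. The stored minimizers give $P_1$, and (T2) recovers all expansions in $O(N)$ time.

This procedure finds the two-layer distances from one vertex to all later vertices. For $r=3$, take $a=0,\dots,N-1$ in turn. Run the procedure on layers $2$ and $3$ and the vertices $a,\dots,N$ to obtain $\delta_2(a,\cdot)$, and relax the links leaving $a$ with the weights (2) for $k=1$. The space is reused for each $a$. Finally, rerun the procedure on each link of the optimal $P_1$ to recover $P_2$ and $P_3$. □

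## 5 From Graphs to Quantizers

Our hard instances are most easily described with separate weights in each layer, whereas Problem 2 has a single distortion function. This section bridges the gap. From now on we count *levels* from the finest layer, so level $\ell$ is layer $r+1-\ell$.

**Definition 3.** A *block system* on $0,\dots,N$ specifies, for each of $r$ levels, nonempty vertex sets $\{0\}=B_0<B_1<\dots<B_q=\{N\}$, called blocks, and an integer Monge matrix on each $B_{j-1}\times B_j$. Here $B<B'$ means $\max B<\min B'$. A link is *admissible* at a level if it joins consecutive blocks of that level. We require that some embedded path use only admissible links. The least weight of such a path is the *value* of the system.

The system is *separated* if it comes with integers $0=L_0<L_1<\dots<L_r=N$ such that every admissible link $(a,b)$ of level $\ell$ has $L_{\ell-1}<b-a\le L_\ell$.

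**Proposition 2.** Fix $r$. Consider a separated block system whose entries have absolute value at most an integer $U\ge1$. In $O(N^2)$ time one can compute the table $D$ and the positive prices of an instance of Problem 2 with the following properties.

1. The source is uniform on $N$ symbols, and $W(k)=1$ for all $k$. The prices and the values of $D$ are integers bounded by a polynomial in $N$ and $U$.
2. The optimum equals the value of the system plus a constant, which is also computed.
3. Once $U$, the blocks, the $L_\ell$ and the level-1 matrices are fixed, so are the prices and this constant. Each $D(a,b]$ then depends on at most one of the remaining matrix entries.

**Proof.** *Step 1: completing each level.* Fix a level $\ell$. Let $\rho(v)$ be the largest block vertex not exceeding $v$, and let $\beta(v)$ be the index of its block. Call a pair $(a,b)\in\{0,\dots,N\}^2$ *short*, *proper* or *long* according as $\beta(b)-\beta(a)$ is below, equal to or above $1$. Let $C(a,b)$ be the matrix entry at $(\rho(a),\rho(b))$ for proper pairs, and $0$ otherwise. With brackets denoting indicators, put

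$$P(a,b)=\sum_{(a',b')\text{ long}}[a\le a'][b\ge b']+\sum_{(a',b')\text{ short}}[a\ge a'][b\le b'].$$

Every summand is Monge. The function $P$ vanishes on proper pairs and is at least $1$ elsewhere.

Consider the $2\times2$ submatrix on rows $a,a+1$ and columns $b,b+1$. If all four pairs are proper, the density of $C$ is nonnegative. Otherwise $(a,b+1)$ is long or $(a+1,b)$ is short. In that case $P$ has density at least $1$, while $C$ has density at least $-4U$. With $\Lambda_1=4rNU$, the function

$$f_\ell(a,b)=C(a,b)+\Lambda_1\big(P(a,b)+[\rho(a)\ne a]+[\rho(b)\ne b]\big)$$

is therefore Monge.

It agrees with the given weights on admissible links. An admissible embedded path has weight at most $rNU$, and any other has weight at least $\Lambda_1-rNU>rNU$. Also $|f_\ell|\le U_1:=U+\Lambda_1((N+1)^2+2)$.

*Step 2: merging the levels.* Say that a length $L$ has *class* $\ell$ if $L_{\ell-1}<L\le L_\ell$. With $x^+=\max(x,0)$, define

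$$\psi(L)=\sum_{j=1}^{r-1}\big((L-L_j)^++(L-L_j-1)^+\big),\qquad \mu_\ell=\sum_{j=1}^{\ell-1}(2L_j+1).$$

The difference $\psi(L)-(2(\ell-1)L-\mu_\ell)$ is $0$ on class $\ell$ and at least $1$ elsewhere. Put $\Lambda_2=4rNU_1$, and for $b-a$ of class $\ell$ let

$$G(a,b)=f_\ell(a,b)+\Lambda_2\psi(b-a).$$

A density of $G$ involves the lengths $L-1,L,L,L+1$. If these have one class, it is a density of some $f_\ell$. Otherwise $L\in\{L_j,L_j+1\}$ for some $1\le j<r$. The second difference of $\psi$ at $L$ is then at least $1$, and the density is at least $\Lambda_2-4U_1\ge0$. So $G$ is Monge.

Give level $\ell$ the weights

$$G(a,b)+\Lambda_2\mu_\ell-2\Lambda_2(\ell-1)(b-a). \tag{5}$$

They equal $f_\ell$ on class $\ell$. An embedded path that uses a link outside its level's class has weight at least $\Lambda_2-rNU_1>rNU$. Hence the optimum for the weights (5) is the value of the system.

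Let $\Lambda_3=3(U_1+2rN\Lambda_2)\ge3\max|G|$. Set $D(a,a]=0$, and for $a<b$ set

$$D(a,b]=G(a,b)+\Lambda_3(b-a-1)-\sum_{v=a}^{b-1}G(v,v+1).$$

Give level $\ell$ the price $\Lambda_2\mu_\ell+\Lambda_3$. The sum of $D$ and this price differs from (5) by terms that telescope along every path from $0$ to $N$. This proves property 2. Property 3 follows because links of length $1$ have class $1$. All tables can be computed by prefix sums in $O(N^2)$ time.

*Step 3: constructing the distortion measure.* For $1\le i<j\le N$ let

$$\kappa_{ij}=\kappa_{ji}=D(i-1,j]-D(i-1,j-1]-D(i,j]+D(i,j-1].$$

For $j\ge i+2$ this is a density of $G$. For $j=i+1$ it equals $D(i-1,i+1]$, which is nonnegative by the choice of $\Lambda_3$. So $\kappa\ge0$. Since $D(a,a]=D(a,a+1]=0$, induction gives

$$D(a,b]=\sum_{a<i<j\le b}\kappa_{ij}.$$

Take $x_i=i$, $p(x_i)=1/N$ and $\mathcal B=\{1,\frac32,2,\dots,N\}$. For real $y$, order the symbols by distance from $y$, placing the smaller one first in a tie. Let $d(i,y)=N\sum_j\kappa_{ij}$, summed over the symbols $j$ that precede $i$. For $x$ outside the source alphabet put $d(x,y)=|x-y|$. As $y$ moves away from $i$, the set of predecessors of $i$ grows, so $d$ is monotone.

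The sum $\sum_{i=a+1}^b d(i,y)/N$ counts every pair inside the codecell once, so it is at least $D(a,b]$. Equality holds at $y=(a+1+b)/2$, where the codecell is an initial segment of the order. Thus $D$ is the codecell distortion for $d$. □

## 6 Lower Bounds and Reductions

**Proposition 3.** The following hold for Problem 2 with general monotone distortion measures, even for uniform sources and $W(k)=1$. Algorithms access the distortion measure only through the values $D(a,b]$.

(a) For $r=2$, every algorithm that succeeds with probability at least $2/3$ reads $\Omega(N^{3/2})$ values in the worst case.

(b) For each fixed $r\ge3$, every such algorithm reads $\Omega(N^2)$ values in the worst case.

(c) Finding the minimum weight of a 5-clique in a complete graph on $m\ge5$ vertices reduces in $O(m^4)$ time to one instance with $r=3$ and $N=O(m^2)$.

(d) For each fixed $r\ge4$, finding the minimum weight of a triangle in a complete graph on $n\ge3$ vertices reduces in $O(n^2)$ time to one instance with $N=O(n)$.

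In (c) and (d) the edge weights are integers in $[0,U]$, with $U\ge1$. The values of $D$ and the prices are integers, bounded by a polynomial in $N$ in (a) and (b), and in $N$ and $U$ in (c) and (d).

By Proposition 2, it suffices to construct separated block systems. All of them use the following layout.

Let $m\ge2$, $n=m^2$ and $Z=2m^2$. A *slice* consists of $2m$ consecutive vertices. The first $m$ are *lanes*, with depths $\sigma=m,\dots,1$ and offset $\varphi=0$. The last $m$ are *ports*, with depth $\sigma=0$ and offsets $\varphi=0,\dots,m-1$. Along a slice, $\sigma$ is nonincreasing and $\varphi$ is nondecreasing.

A *zone* consists of $m$ consecutive slices, numbered from $0$. The port of offset $i$ in slice $j$ is denoted by $(j,i)$. In the formulas for weights we identify it with the number $mj+i\in[0,n-1]$. We use zones $0,\dots,z-1$, followed by the single vertex $N=zZ$.

The blocks of level 1 are $\{0\}$, all slices but the very first, and $\{N\}$. Every higher level has a *period* $p$ dividing $z$. Its blocks are $\{0\}$, the sets of ports of the zones $p,2p,\dots,z-p$, and $\{N\}$. The periods of the levels above the first will be $(2)$, $(2,8)$, $(2,20)$ or $(2,8,24)$.

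Admissible links have length below $4m\le Z$ at level 1. At period $p$ their length is strictly between $(p-1)Z$ and $(p+1)Z$. So these systems are separated. All matrices are zero unless specified otherwise.

The *effective cost* of an admissible link is its weight plus the least weight of an admissible expansion through all lower levels. The following gadget uses the finest layer to cancel most of the Monge structure of the next layer.

**Lemma 5.** Let $g$ be a positive multiple of $4$ with $g+2<z$, and let $M\ge1$ be an integer. Let $c(a,t)\in[0,M]$ be arbitrary integers for $0\le a<n$ and $0\le t<m$. One can choose Monge matrices at level 1 on the links leaving zones $g,g+1,g+2$, and at level 2 from zone $g$ to zone $g+2$, with the following property. The effective cost from port $a=(j,i)$ to port $b=(t,j')$ is $c(a,t)$ if $j'=j$, and at least $c(a,t)+M$ otherwise.

The level-1 matrices do not depend on $c$, and each level-2 entry depends on one entry of $c$. If such gadgets are placed at any set of these values $g$, every other level-2 link has effective cost equal to its weight.

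**Proof.** For $x$ in a slice and $y$ in the next slice, let the level-1 weight be $2mM$ times

$$\begin{cases}
m^3(\sigma(x)-\sigma(y))^++\sigma(y)(\varphi(x)-m), & x\text{ in zone }g,\\
m^3(\sigma(x)-\sigma(y))^+, & x\text{ in zone }g+1,\\
m^3(\sigma(x)-\sigma(y)-1)^+, & x\text{ in zone }g+2.
\end{cases}$$

A convex function of $\sigma(x)-\sigma(y)$ is Monge. So is the product of a nondecreasing function of $x$ and a nonincreasing function of $y$. Hence these matrices are Monge.

Ignore the factor $2mM$ for the moment. The negative terms in a gadget add up to at least $-m^3$ along any path. A path that pays one of the penalties $m^3$ therefore has nonnegative weight.

Consider a path from $a=(j,i)$ to $b=(t,j')$ that pays no penalty. Its depth cannot decrease until it reaches slice $0$ of zone $g+2$. After that, the depth decreases by at most one on each of the $t$ remaining links and ends at $0$. So the depth never exceeds $t$ up to that slice. The path has $m-j$ links leaving vertices of zone $g$. The first costs at least $-t(m-i)$ and each of the others at least $-tm$. The total is at least $-t(n-a)$.

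This bound is attained by moving to depth $t$ at once, staying there until slice $0$ of zone $g+2$, and then reducing the depth by one on each link. Restoring the factor, the cheapest expansion of $(a,b)$ has weight

$$-2mMt(n-a). \tag{6}$$

For any other level-2 link, the expansion that stays at depth $0$ has weight $0$. An expansion can collect a negative term only if it ends in the first zone of a gadget. It must then return to depth $0$ inside that zone and pay a penalty. So its weight is nonnegative.

Now put

$$e(a,j')=mj'(j'+1)-j'-2aj'-\alpha(a),$$

where $\alpha(a)$ is chosen so that $e(a,j)=0$ for $j=\lfloor a/m\rfloor$. The difference $e(a,j')-e(a,j'-1)=2(mj'-a)-1$ is negative for $j'\le j$ and positive for $j'>j$. Hence $e(a,j')\ge1$ whenever $j'\ne j$. Let the level-2 weight be

$$c(a,t)+Me(a,j')+2mMt(n-a). \tag{7}$$

Since $b=mt+j'$, this equals $c(a,t)-2Mab$ plus a function of $a$ plus a function of $b$. The term $-2Mab$ has density $2M$, and $c$ contributes at least $-2M$. So (7) is Monge. Adding (6) gives the effective cost $c(a,t)+Me(a,j')$. □

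The gadget acts as a shift register, taking $(j,i)$ to $(t,j)$ at a cost that depends arbitrarily on all three digits. We join gadgets by *copy links*, which have the Monge weight $M(a-b)^2$.

**Lemma 6.** Let level 3 have period $8$, and let $g$ be a positive multiple of $8$ with $g+8<z$. Let $\gamma$ be any $n\times n$ integer matrix with entries in $[0,U]$, where $U\ge1$. The matrices on links leaving zones $g,\dots,g+7$ can be chosen so that the level-3 link $(a,b)$ from zone $g$ to zone $g+8$ has effective cost $\gamma(a,b)$. Only the weight of this link depends on $\gamma(a,b)$.

**Proof.** Take $M=2Un^2$. Place gadgets at $g$ and $g+4$, with copy links from zone $g+2$ to zone $g+4$. In both gadgets let $c((j,i),t)$ be $0$ if $t=m-1-i$, and $M$ otherwise. The only level-2 route of effective cost $0$ from $a=(j,i)$ to zone $g+6$ is

$$(j,i)\to(m-1-i,\,j)\to(m-1-i,\,j)\to(m-1-j,\,m-1-i).$$

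It ends at port $n-1-a$. Every other route costs at least $M$.

From port $a'$ of zone $g+6$ to port $b$ of zone $g+8$, use the level-2 weight $-2Ua'b$. This is Monge and lies in $[-M,0]$. The cheapest expansion of $(a,b)$ therefore costs $-2U(n-1-a)b$.

At level 3 use the weight $\gamma(a,b)+2U(n-1-a)b$. Its second term has density $2U$ and its first has density at least $-2U$, so it is Monge. The effective cost is $\gamma(a,b)$. □

**Proof of Proposition 3.** We first explain padding. Appending symbols with $\kappa=0$ in Step 3 of Proposition 2 leaves the optimum unchanged. An additional coarsest stage whose price exceeds $D(0,N]$ consists of a single codecell, and adds its price and $D(0,N]$ to the optimum. It is therefore enough to treat the smallest $r$ in each part and the alphabet sizes constructed below. Also, the cost of an output can be evaluated by reading $O(N)$ further values of $D$.

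(a) Take $z=8$ and one gadget at $g=4$, with $M=1$ and a table $c$ of zeros and ones. The value of the system is $\min c$, and $N=16m^2$. By property 3 of Proposition 2, each query to $D$ can be answered with at most one query to $c$. Deciding whether any of $m^3$ bits is zero requires $\Omega(m^3)$ queries, also with bounded error. This is $\Omega(N^{3/2})$.

(b) Take $z=24$ and periods $(2,8)$. Apply Lemma 6 at $g=8$ to a matrix $\gamma$ of zeros and ones. The value is $\min\gamma$, and $N=48n$. The same argument gives $\Omega(n^2)=\Omega(N^2)$.

(c) We encode a clique as a cycle of overlapping pairs, as in Lincoln, Vassilevska Williams and Williams [12]. Let $\gamma$ be the matrix of edge weights, with $\gamma(v,v)=10U+1$. Take $M=20U+2$, $z=60$ and periods $(2,20)$. Place gadgets at $g=20,24,28,32,36$, each followed by copy links from zone $g+2$ to zone $g+4$. In each gadget let

$$c((j,i),t)=\gamma(i,j)+\gamma(i,t).$$

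At level 3 use copy links from zone $20$ to zone $40$.

All effective costs are nonnegative. A solution of cost below $M$ passes through ports $(v_{s+1},v_s)$ of the zones $20+4s$, $0\le s\le5$, with $(v_6,v_5)=(v_1,v_0)$. Conversely, every choice of $v_0,\dots,v_4$ gives such a sequence of ports. Its cost is

$$\sum_{s=0}^4\big(\gamma(v_s,v_{s+1})+\gamma(v_s,v_{s+2})\big),$$

with indices modulo $5$. The sum contains each of the ten pairs once, and it exceeds $10U$ if a vertex is repeated. The value is therefore the minimum weight of a 5-clique. Here $N=120m^2$.

(d) Enlarge the number of graph vertices to the next square $n=m^2$. Give all loops and new edges the weight $U'=3U+1$, and let $\gamma$ be the resulting matrix. Take $z=72$ and periods $(2,8,24)$. Apply Lemma 6, with the bound $U'$, at $g=24,32,40$. At level 4 use the weight $U'(a-b)^2$ from zone $24$ to zone $48$. The value is

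$$\min_{v_0,\dots,v_3}\big\{\gamma(v_0,v_1)+\gamma(v_1,v_2)+\gamma(v_2,v_3)+U'(v_0-v_3)^2\big\}.$$

A triangle of the original graph costs at most $3U$, and every other choice costs at least $U'$. So the value is the minimum weight of a triangle. Here $N=144n$. □

Parts (a) and (b) are unconditional. Parts (c) and (d) transfer running times. For $\eta\ge2$, an $O(N^\eta)$ algorithm for three layers gives an $O(m^{2\eta})$ algorithm for minimum-weight 5-clique. One for four layers gives an $O(n^\eta)$ algorithm for minimum-weight triangle.

Thus our exponent $5/2$ corresponds to exhaustive search for 5-cliques, and attaining it with four layers would give minimum-weight triangles in $n^{5/2+o(1)}$ time. Since exhaustive search for weighted cliques has recently been beaten [4], we do not claim that $5/2$ is optimal.

## 7 Conclusion

Without the bifurcation constraint, the benefit of Monge weights disappears within a few layers. The worst-case number of weights that must be read is $O(N)$ for one layer, $N^{3/2}$ up to a factor $O(\sqrt{\log N})$ for two, and $\Theta(N^2)$ for any larger fixed number. For two layers the running time matches the lower bound within the same factor. Three layers can be solved in $O(N^{5/2}\sqrt{\log N})$ time. For any fixed number of layers from four on, the problem lies between minimum-weight triangle and APSP on arbitrary graphs with $\Theta(N)$ vertices.

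The exact time exponent for three layers remains open, between $2$ and $5/2$. Our lower bounds also leave room for faster algorithms that use the particular form of squared error.
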